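# Bounding Robust Deconfounders for Recommendation with a Single Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender trained on logged feedback needs a guarantee on all user-item pairs, including those never exposed. Ding et al. (KDD 2022) gave such guarantees under unmeasured confounding: generalization bounds for the *Robust Deconfounder* (RD) and its benchmarked version (BRD), and a no-harm property for BRD. Their proof combines symmetrization, contraction, and two applications of McDiarmid's inequality.

We replace these tools by one short induction, whose step bounds a convex function on $[-1,1]$ by its chord. The proof is self-contained and treats the four estimators together. It needs no additional assumptions and gives smaller constants. It also supplies a deviation bound for the benchmark that the original proof needs but omits.

## KEYWORDS

Recommendation, Unmeasured confounder, Rademacher complexity

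## 1 INTRODUCTION

Recommender systems observe feedback only on the items they expose. Weighting by inverse exposure probabilities corrects for this, but the weights are unknown when exposure depends on unmeasured variables. Ding et al. [5] therefore minimize the worst weighted loss over a set of plausible weights. They do so for both the inverse propensity score (IPS) and doubly robust (DR) losses.

Their main theoretical result [5, Theorems 4.1 and 4.2] says that the worst-case losses control the ideal loss, up to a Rademacher complexity and a term of order $n^{-1/2}$, where $n$ is the number of user-item pairs. Their no-harm property [5, Theorem 3.2] is a consequence.

The difficulty is to control a weighted sum uniformly over a model class. Existing arguments for this are of two kinds.

- *Symmetrization-based* arguments [5, 15] concentrate the supremum around its mean, introduce a second sample and random signs, and remove the weights by contraction.
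- *Comparison-based* arguments first dominate the supremum, either by a function of independent signs [10, 14] or by the gain of a prediction strategy [12]. They then apply a concentration inequality to the new object.

Both kinds treat complexity and concentration separately. We observe that the convexity step in the elementary proof of concentration can handle both. That step replaces a centered variable in $[-1,1]$ by a random sign. After every variable has been replaced and every sign averaged, the quantity left in the exponent is the Rademacher complexity.

This paper contributes the following:

- One self-contained proof of the RD-IPS, BRD-IPS, RD-DR and BRD-DR bounds, and hence of the no-harm property.
- Smaller error terms. The IPS term is at most half the original, and the DR term no longer involves a bound on the loss itself.
- A repair of the benchmark step in [5], and two examples showing how the hypotheses must be read.

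## 2 PROBLEM FORMULATION

We use the setting of [5] and number the user-item pairs $j=1,\dots,n$. Its components are:

- *Population*: $S=(x_j,h_j,r_j(1))_{j\le n}$, consisting of features, unmeasured confounders and potential feedback.
- *Exposure*: $o_j\in\{0,1\}$.
- *True weights*: $\tilde W=(\tilde w_j)_{j\le n}$, where $\tilde w_j=1/\mathbb P(o_j=1\mid x_j,h_j)\ge1$.
- *Model class*: a fixed class $\mathcal F$. We identify a model with its parameter $\phi$.
- *Prediction errors*: a vector $e(\phi)\in[0,\infty)^n$ determined by $\phi$ and $S$, such as $e_j(\phi)=(f_\phi(x_j)-r_j(1))^2$.

In [5], the units are independent, as the use of McDiarmid's inequality there requires, and $o_j\perp r_j(1)\mid(x_j,h_j)$. We need only the following consequence:

$$\text{given } S,\text{ the } o_j \text{ are independent and } \mathbb E\,o_j=1/\tilde w_j. \tag{1}$$

From now on we condition on $S$. Averaging over $S$ turns each conditional probability bound into the unconditional one.

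Let $\sigma$ be uniform on $\{-1,1\}^n$. The ideal loss and the Rademacher complexity of [5] are

$$\mathcal L_{ideal}(\phi)=\frac1n\sum_{j=1}^n e_j(\phi),\qquad \mathcal R(\mathcal F)=\frac1n\,\mathbb E_\sigma\sup_{\phi\in\mathcal F}\langle\sigma,e(\phi)\rangle\ \ge 0.$$

Both are determined by $S$, so neither is random after conditioning.

## 3 PROPOSED METHOD

This section puts the four estimators in a common form and states the no-harm property. Theorems carry the same numbers as their counterparts in [5]. The generalization bounds follow in Section 4, and are proved in Appendix A.1.

### 3.1 Motivation

For imputed errors $g\in\mathbb R^n$ and weights $W=(w_j)$, put

$$L(\phi,g,W)=\frac1n\sum_{j=1}^n\big[g_j+o_jw_j\,(e_j(\phi)-g_j)\big].$$

This is the DR loss, and it is the IPS loss when $g=0$.

**Proposition 3.1.** *Suppose that $\tilde w_j\le C_2$ for all $j$, and let $z_j=(1-o_j\tilde w_j)/C_2$. The $z_j$ are independent, have mean zero, and lie in $[-1,1]$. For all $\phi$ and $g$,*

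$$\mathcal L_{ideal}(\phi)-L(\phi,g,\tilde W)=\frac{C_2}{n}\,\langle z,\,e(\phi)-g\rangle. \tag{2}$$

Thus the largest estimation error over $\mathcal F$ is a convex function of $z$. The same function, evaluated at $\sigma$, has mean $C_2\mathcal R(\mathcal F)$. Lemma A.1 passes directly from the first quantity to the second.

### 3.2 Robust Deconfounder Framework

Sensitivity analysis provides a set of weights $\mathcal W=\prod_j[\hat a_j,\hat b_j]$, whose endpoints may depend on the data. We use only the hypothesis $\tilde W\in\mathcal W$. For given imputed errors $\hat e$, the RD-DR estimator is

$$\mathcal L_{RD\text{-}DR}(\phi)=\max_{W\in\mathcal W}L(\phi,\hat e,W). \tag{3}$$

Taking $\hat e=0$ gives $\mathcal L_{RD\text{-}IPS}$.

As in the proof of [5, Theorem 4.2], *given* imputed errors are held fixed while the exposures vary. They may depend on $S$, or on independent data on which we also condition.

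### 3.3 Benchmarked RD Framework

Let $\hat\phi^{(0)}\in\mathcal F$ be a benchmark model, which may be trained on the observed exposures. Let $\hat e^{(0)}$ be its given imputed errors, which may differ from $\hat e$. The BRD-DR estimator is

$$\mathcal L_{BRD\text{-}DR}(\phi)=\max_{W\in\mathcal W}\big[L(\phi,\hat e,W)-L(\hat\phi^{(0)},\hat e^{(0)},W)\big]. \tag{4}$$

Taking $\hat e=\hat e^{(0)}=0$ gives $\mathcal L_{BRD\text{-}IPS}$. Let $\phi^\dagger$ and $\phi^\ddagger$ minimize the BRD-IPS and BRD-DR losses over $\mathcal F$, respectively. Fix $\eta\in(0,1)$ and define

$$\beta(C)=C_2\,\mathcal R(\mathcal F)+C_2\,C\sqrt{\frac{2\log(2/\eta)}{n}}. \tag{5}$$

**Theorem 3.2 (no-harm property).** *Let $\epsilon>0$.*

*(a) Assume the hypotheses of Theorem 4.1, with $n$ so large that $2\beta(C_1)<\epsilon$. With probability at least $1-\eta$,*

$$\mathcal L_{BRD\text{-}IPS}(\phi^\dagger)\le-\epsilon\ \Longrightarrow\ \mathcal L_{ideal}(\phi^\dagger)<\mathcal L_{ideal}(\hat\phi^{(0)}).$$

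*(b) Assume the hypotheses of Theorem 4.2, with $n$ so large that $2\beta(C_3)<\epsilon$. With probability at least $1-\eta$,*

$$\mathcal L_{BRD\text{-}DR}(\phi^\ddagger)\le-\epsilon\ \Longrightarrow\ \mathcal L_{ideal}(\phi^\ddagger)<\mathcal L_{ideal}(\hat\phi^{(0)}).$$

*In each part one event works for all admissible $\epsilon$, so $\epsilon$ may be chosen from the data.*

Under the standing assumption $\mathcal R(\mathcal F)\to0$ of [5], we have $\beta(C)\to0$. The statement in [5] asks for a negative BRD loss and a large enough population. Section 4 of that paper makes this precise through the same margin $\epsilon$, with a larger error term in place of $\beta$. Section 5.2 below shows that the margin is necessary.

## 4 THEORETICAL ANALYSIS

We now state the generalization bounds.

**Theorem 4.1 (RD-IPS and BRD-IPS).** *Assume $\tilde W\in\mathcal W$, and assume $\tilde w_j\le C_2$ and $e_j(\phi)\le C_1$ for all $j$ and all $\phi\in\mathcal F$. With probability at least $1-\eta$, both of the following hold for every $\phi\in\mathcal F$:*

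$$\mathcal L_{ideal}(\phi)\le\mathcal L_{RD\text{-}IPS}(\phi)+\beta(C_1), \tag{6}$$

$$\mathcal L_{ideal}(\phi)-\mathcal L_{ideal}(\hat\phi^{(0)})\le\mathcal L_{BRD\text{-}IPS}(\phi)+2\beta(C_1). \tag{7}$$

This implies [5, Theorem 4.1], where $\beta(C_1)$ is replaced by

$$\mathcal B=2(C_2+1)\mathcal R(\mathcal F)+C_1(C_2+1)\sqrt{\frac{18\log(2/\eta)}{n}}\ \ge\ 2\beta(C_1).$$

It also proves Theorem 3.2(a): at $\phi=\phi^\dagger$, the right side of (7) is at most $-\epsilon+2\beta(C_1)<0$.

**Theorem 4.2 (RD-DR and BRD-DR).** *Let $\hat e$ and $\hat e^{(0)}$ be given, and assume $\tilde W\in\mathcal W$. For all $j$ and all $\phi\in\mathcal F$, assume*

$$\tilde w_j\le C_2,\qquad |e_j(\phi)-\hat e_j|\le C_3,\qquad |e_j(\hat\phi^{(0)})-\hat e^{(0)}_j|\le C_3.$$

*With probability at least $1-\eta$, both of the following hold for every $\phi\in\mathcal F$:*

$$\mathcal L_{ideal}(\phi)\le\mathcal L_{RD\text{-}DR}(\phi)+\beta(C_3), \tag{8}$$

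$$\mathcal L_{ideal}(\phi)-\mathcal L_{ideal}(\hat\phi^{(0)})\le\mathcal L_{BRD\text{-}DR}(\phi)+2\beta(C_3). \tag{9}$$

The residual bounds are the hypothesis $|e-\hat e|\le C_3$ of [5], written out for the two residuals in (4). The theorem implies [5, Theorem 4.2], where $\beta(C_3)$ is replaced by

$$\mathcal B_2=2(C_2+1)\mathcal R(\mathcal F)+(2C_1+C_3)(C_2+1)\sqrt{\frac{2\log(2/\eta)}{n}}\ \ge\ \beta(C_3).$$

Setting $\phi=\phi^\ddagger$ in (9) proves Theorem 3.2(b).

## 5 COMPARISON AND EXAMPLES

We consider two questions:

- **RQ1:** Which steps of the existing arguments are removed?
- **RQ2:** Can the fixed imputation or the margin be dropped?

### 5.1 Proof Comparison (RQ1)

Table 1 lists the steps of each route. The third and fourth rows are the shortest alternatives we can assemble from general results. They already use our conditioning and Proposition 3.1.

**Table 1: Steps used to control the supremum.**

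| Route | Reaching the complexity | Obtaining the tail bound |
|---|---|---|
| Ding et al. [5] | Symmetrization, contraction | McDiarmid, twice |
| Zhang et al. [15], for a related estimator | Symmetrization, contraction | McDiarmid |
| Via [10, 14] | Comparison with signs on the cube | McDiarmid |
| Via [2, 4, 12] | Prediction strategy and its regret bound | Azuma–Hoeffding |
| This paper | One induction | The same induction |

Each concentration inequality in the first four rows has its own proof, consisting of a one-variable exponential estimate, an iteration over coordinates, and Markov's inequality. The middle column is additional work. Lemma A.1 consists of those three steps alone. For a linear function it reduces to the usual proof of Hoeffding's inequality for centered variables in $[-1,1]$. To handle a whole model class, it adds only the observation that averaging two functions preserves convexity and Lipschitz bounds.

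The proof also repairs a step in [5]. Write $A(\phi)$ for the left side of (2) with $g=0$. The BRD-IPS proof there uses

$$A(\phi)-A(\hat\phi^{(0)})\le2\sup_{\psi\in\mathcal F}A(\psi).$$

For a class with one model, this fails whenever $A<0$. What is needed is an upper bound on $-A(\hat\phi^{(0)})$. We obtain it by applying the lemma to $-z$.

### 5.2 Analysis of the Hypotheses (RQ2)

In both examples, $\tilde w_j=2$ for all $j$ and $\mathcal W=\{\tilde W\}$.

**Fixed imputation.** Take a single model with $e_j=1$, and let $\hat e_j=2o_j$ depend on the exposure. Then $|e_j-\hat e_j|=1$ and $\mathcal R(\mathcal F)=0$. Each DR summand equals $2o_j+2o_j(1-2o_j)=0$, while the ideal loss is $1$. For large $n$, both (8) and its counterpart in [5] fail. Neither theorem can therefore cover arbitrary imputations fitted to the same exposures.

**Margin.** Let $n$ be even and $\mathcal F=\{\phi,\hat\phi^{(0)}\}$. Let $e(\phi)$ be the indicator of the first half of the units, and $e(\hat\phi^{(0)})$ that of the second half. The two ideal losses are equal, and $\mathcal R(\mathcal F)\le1/(2\sqrt n)$. However,

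$$\mathcal L_{BRD\text{-}IPS}(\phi)=2(N_1-N_2)/n,$$

where $N_1,N_2$ are independent $\mathrm{Bin}(n/2,1/2)$ variables. This is negative with probability tending to $1/2$. A negative BRD loss alone therefore does not certify strict improvement, however large $n$ is.

## 6 RELATED WORK

Two lines of research are closest to this paper.

**Learning under Unmeasured Confounding.** The estimators and the original theorems are due to Ding et al. [5]. We retain their algebraic reduction, namely identity (2) and the evaluation of the maximum at the true weights. Kallus and Zhou [7] earlier obtained improvement guarantees by minimizing worst-case regret against a baseline policy. Later work personalizes the sensitivity bounds [8] or constrains the weights jointly [15]. Conditioning on the population is standard in survey sampling, and appears in learning problems in [3, 13].

**Convexity and Concentration.** The chord bound for exponential moments goes back to Hoeffding [6] and Azuma [1]. Maurer [10, Lemma 3] and Seldin et al. [14, Lemma 1] compare convex functions of bounded variables with the same functions of Bernoulli variables. Marchina [9] develops further comparisons for separately convex functions. Averaging out signs one coordinate at a time is the device behind the forecasters of Cover [4] and of Cesa-Bianchi and Shamir [2]. Rakhlin and Sridharan [12] turn such forecasters into tail bounds.

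We claim no novelty for the inequality in Lemma A.1, which also follows from the convex comparison and the exponential-moment form of McDiarmid's inequality [11]. Our contribution is to carry out those two arguments in one step and to derive all four bounds of [5] from it.

## 7 CONCLUSION

Once the population is fixed, the estimation errors of RD and BRD are controlled by convex functions of bounded, centered exposure variables. One induction bounds these functions by the Rademacher complexity with high probability. This gives the generalization and no-harm theorems of Ding et al. with smaller constants. Covering imputations trained on the same exposures would require a further hypothesis, such as a complexity bound for the imputation class.

## A APPENDIX

### A.1 Theoretical Proof

**Lemma A.1.** *Let $z_1,\dots,z_n$ be independent mean-zero variables in $[-1,1]$. Let $G:\mathbb R^n\to\mathbb R$ be convex and $c$-Lipschitz in each coordinate. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

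$$G(z)\le\mathbb E\,G(\sigma)+c\sqrt{2n\log(1/\delta)}.$$

**Proof.** If $c=0$ then $G$ is constant, so assume $c>0$. For $\lambda>0$, we prove by induction on $n$ that

$$\mathbb E\exp(\lambda G(z))\le\exp\big(\lambda\,\mathbb E\,G(\sigma)+n\lambda^2c^2/2\big). \tag{10}$$

For $n=0$ this is an equality. For $n\ge1$ and $y\in\mathbb R^{n-1}$, write $G(y,\pm1)=H(y)\pm d(y)$. Then $|d(y)|\le c$. The function $H$ is the average of $G(\cdot,1)$ and $G(\cdot,-1)$, so it is convex and $c$-Lipschitz in each coordinate.

On $[-1,1]$, the convex function $t\mapsto\exp(\lambda G(y,t))$ lies below its chord:

$$\exp(\lambda G(y,t))\le\exp(\lambda H(y))\,\big[\cosh(\lambda d(y))+t\sinh(\lambda d(y))\big].$$

Substitute $(y,t)=z$ and take expectations. The term containing $t=z_n$ vanishes, because $z_n$ has mean zero and is independent of $y$. Also $\cosh s\le\exp(s^2/2)$, by comparing power series and using $(2k)!\ge2^kk!$. Hence

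$$\mathbb E\exp(\lambda G(z))\le\exp(\lambda^2c^2/2)\;\mathbb E\exp\big(\lambda H(z_1,\dots,z_{n-1})\big).$$

Since $\mathbb E\,H(\sigma_1,\dots,\sigma_{n-1})=\mathbb E\,G(\sigma)$, the induction hypothesis for $H$ gives (10).

Now take $s=c\sqrt{2n\log(1/\delta)}$ and $\lambda=s/(nc^2)$. By (10) and Markov's inequality,

$$\mathbb P\big(G(z)>\mathbb E\,G(\sigma)+s\big)\le\exp(-\lambda s+n\lambda^2c^2/2)=\delta.\qquad\square$$

**Proof of Proposition 3.1.** Independence and mean zero follow from (1). The variable $1-o_j\tilde w_j$ equals $1$ or $1-\tilde w_j$, and $1\le\tilde w_j\le C_2$, so $|z_j|\le1$. To obtain (2), average over $j$ the identity

$$e_j-\big[g_j+o_j\tilde w_j(e_j-g_j)\big]=(1-o_j\tilde w_j)(e_j-g_j).\qquad\square$$

**Proof of Theorems 4.1 and 4.2.** Theorem 4.1 is the case $\hat e=\hat e^{(0)}=0$, $C_3=C_1$ of Theorem 4.2, so we prove the latter.

Let $\mathcal F_0=\{\phi\in\mathcal F:\|e(\phi)-\hat e^{(0)}\|_\infty\le C_3\}$. This class contains $\hat\phi^{(0)}$ and does not depend on the exposures. For $v\in\mathbb R^n$, define

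$$G(v)=\sup_{\phi\in\mathcal F}\langle v,\,e(\phi)-\hat e\rangle,\qquad G_0(v)=\sup_{\phi\in\mathcal F_0}\langle v,\,e(\phi)-\hat e^{(0)}\rangle.$$

Both are suprema of linear functions with coefficients in $[-C_3,C_3]$, so both are convex and $C_3$-Lipschitz in each coordinate. Since $\langle\sigma,\hat e\rangle$ and $\langle\sigma,\hat e^{(0)}\rangle$ have mean zero, both $\mathbb E\,G(\sigma)$ and $\mathbb E\,G_0(\sigma)$ are at most $n\mathcal R(\mathcal F)$.

Take $z$ from Proposition 3.1, and apply Lemma A.1 with $\delta=\eta/2$ to $(G,z)$ and to $(G_0,-z)$. With probability at least $1-\eta$, both $G(z)$ and $G_0(-z)$ are at most $n\beta(C_3)/C_2$. On this event, (2) gives

$$\mathcal L_{ideal}(\phi)\le L(\phi,\hat e,\tilde W)+\beta(C_3)\quad\text{for all }\phi\in\mathcal F,$$

$$-\mathcal L_{ideal}(\hat\phi^{(0)})\le-L(\hat\phi^{(0)},\hat e^{(0)},\tilde W)+\beta(C_3).$$

Because $\tilde W\in\mathcal W$, the maxima in (3) and (4) are at least their values at $\tilde W$. The first inequality therefore gives (8), and the sum of the two gives (9). $\square$
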